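\documentclass[letterpaper, conference, twocolumn, final]{ieeeconf}
\IEEEoverridecommandlockouts

\usepackage{amsmath,amssymb,amsfonts,mathtools}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\real}{\mathbb{R}}
\newcommand{\integer}{\mathbb{Z}}
\newcommand{\DiMILP}{\texttt{DiMILP}}
\newcommand{\fam}{\mathcal{F}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sh}{sh}
\DeclarePairedDelimiter\floor{\lfloor}{\rfloor}

\begin{document}

\title{Constraint Exchange Algorithms Can Take $n^{\Omega(d)}$ Rounds,\\
Even with Randomly Placed Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In constraints consensus, and in its mixed integer extension \DiMILP, $n$ agents solve a program in $d$ variables by exchanging the active constraints of small linear programs. The number of rounds was conjectured to be linear in $n$, and simulations suggest that it is linear in the network diameter $D$. We prove that on directed cycles and on lines its worst case over linear programs is $D(n/d)^{\Theta(d)}$, for $d\ge 44$ and $n\ge 5d$. Counting all bases therefore gives the right exponent up to a constant factor. The slow behavior survives randomization on networks with rapidly growing neighborhoods, such as bounded degree expanders and Erd\H{o}s--R\'enyi graphs of mean degree at least $10\ln n$. There, for every sufficiently large fixed $d$, independent constraints from a suitable distribution, which depends on $n$, require $n^{\Omega(d)}$ rounds with high probability. Our instances have very long coefficients, so the bounds concern the dependence on $n$ and $d$, not on the bit length of the data.
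\end{abstract}

\section{Introduction}
Linear Programs (LPs) and Mixed Integer Linear Programs (MILPs) whose constraints are spread over a network arise in target localization, formation control and task assignment \cite{NB11,TRN20}. They can be solved without a coordinator by a simple rule. Each agent optimizes over its own constraint, its current basis and the bases of its neighbors, and then sends on the new basis. Messages are short and convergence takes finitely many rounds. This paper asks how many.

Earlier work falls into two groups: distributed algorithms for programs with few variables, and lower bounds for centralized pivoting methods.

In the first group, Notarstefano and Bullo \cite{NB11} introduced the rule above under the name \emph{constraints consensus}. They gave a conservative upper bound on its completion time and conjectured that the true dependence on the number $n$ of agents is linear. Their evidence came from random LPs on lines, Erd\H{o}s--R\'enyi graphs and random geometric graphs. A version that keeps all active constraints appears in \cite{CSBC14}. Testa, Rucco and Notarstefano \cite{TRN17,TRN20} added Gomory cuts and cost-based cuts to obtain the algorithm \DiMILP. On directed cycles with random data they observed a number of rounds proportional to the diameter. Methods based on Clarkson's sampling technique \cite{Cla95} are provably fast in gossip and coordinator models \cite{HSS19,AKZ19}, but they make use of inactive constraints. The lower bounds of \cite{AKZ19} hold for all protocols and force at most logarithmically many rounds.

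In the second group, the simplex method with the greatest improvement rule can take exponentially many steps \cite{Jer73}, and $\Omega(n^{\floor{d/2}})$ steps in fixed dimension $d$ \cite{AZ99}. Exponential lower bounds are also known for policy and strategy iteration, which make many exchanges at once, on instances of growing dimension \cite{Fea10,Fri11}. These results do not directly apply to a network. There, many bases evolve at the same time, they are merged with delays set by the graph, and every constraint is tested in every round.

Our contribution is a family of LPs on which every algorithm that exchanges active constraints in the sense of Definition~\ref{def:scheme} is slow, under one condition on the distances between agents (Theorem~\ref{thm:main}). Let $D$ be the diameter. The theorem has two main consequences.
\begin{itemize}
\item On the directed cycle and on the line, for $d\ge44$ and $n\ge5d$, some placement of the constraints requires $D\floor{n/d}^{\floor{d/44}}$ rounds. Counting bases gives the upper bound $D(4n/d)^d$ for LPs.
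\item On networks with rapidly growing neighborhoods (Definition~\ref{def:spread}), and for fixed, sufficiently large $d$, a uniformly random placement requires $n^{\Omega(d)}$ rounds with high probability. So do independent constraints from a distribution that depends on $n$.
\end{itemize}
Hence the linear conjecture fails as a statement about general LPs, and it fails even under random placement. No bound of the form $f(d)\,n^{O(1)}$ holds. The lower bounds apply to \DiMILP\ on instances where it never generates a Gomory cut.

The construction combines three ingredients. The first is the familiar slowness of Newton's method at a double root. The second is a compact description of a polygon with many edges. It is a hyperbolic, many-way version of the folding construction of Ben-Tal and Nemirovski \cite{BN01}, and it is close to the LPs of Allamigeon, Benchimol, Gaubert and Joswig \cite{ABGJ18}. The third is an interleaving of several such polygons, which makes the network discard constraints from later stages before enough of them can meet. As in \cite{ABGJ18}, the coefficients are very long, and we do not exclude a bound polynomial in their bit length. We also make no claim about the particular distributions simulated in \cite{NB11,TRN17}, or about random placement on cycles.

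Section~\ref{sec:setup} defines the class of algorithms. Section~\ref{sec:family} builds the instances and Section~\ref{sec:lower} proves the lower bound. Section~\ref{sec:networks} applies it to specific networks, and Section~\ref{sec:concl} concludes. The Appendix contains the proof of one lemma.

\section{Problem set-up}\label{sec:setup}
The agents must solve a feasible program
\begin{equation}\label{eq:MILP}
\begin{split}
\min_z\;& c^\top z\\
\text{subj. to}\;& a_i^\top z\le b_i,\quad i=1,\dots,n,\\
& z=(x,y)\in\integer^{d_Z}\times\real^{d_R},
\end{split}
\end{equation}
in $d=d_Z+d_R$ variables. Agent $i$ \emph{owns} the $i$-th constraint, written $h^{[i]}$. Several agents may own the same constraint. As in \cite{TRN17}, all agents know $c$ and a bounding box $H_M=[-M,M]^d$. Throughout, $M$ is an arbitrary fixed positive integer.

\paragraph*{Notation}
We order points by comparing the vectors $(c^\top z,z)$ lexicographically. For a set $G$ of constraints, $z(G)$ is the least point of $H_M$ that satisfies $G$, with integrality ignored. Enlarging $G$ cannot decrease $z(G)$. We write $z^\star$ for $z(\{h^{[1]},\dots,h^{[n]}\})$. A constraint is \emph{active} at a point if it holds there with equality.

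\medskip

The network is a static, strongly connected digraph on $n\ge2$ agents, with diameter $D$. The set of in-neighbors of $i$ is $N_i$. For a set $O$ of agents, $\dist(O,i)$ is the length of a shortest directed path from $O$ to $i$.

\begin{definition}[Exchange scheme]\label{def:scheme}
Let $w\ge1$ be an integer. Each agent $i$ maintains a set $B^{[i]}(t)$ of constraints, its \emph{basis}, which is empty for $t<0$. Let $R^{[i]}(t)$ be the union of $B^{[i']}(t)$ over $i'\in N_i\cup\{i\}$. In an \emph{exchange scheme with window $w$}, agent $i$ does the following at each round $t\ge0$.
\begin{enumerate}
\item It forms a set $G^{[i]}(t)$ consisting of $h^{[i]}$, all of $R^{[i]}(t-1)$, and any chosen constraints from the sets $R^{[i]}(t-u)$ with $2\le u\le w$.
\item It computes $z^{[i]}(t)=z(G^{[i]}(t))$.
\item It selects any set $B^{[i]}(t)\subseteq G^{[i]}(t)$ of constraints active at $z^{[i]}(t)$ such that $z(B^{[i]}(t))=z^{[i]}(t)$.
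\end{enumerate}
The \emph{completion time} $T$ is the first round at which $z^{[i]}(T)=z^\star$ for all $i$.
\end{definition}

With $w=1$ and minimal bases, this is constraints consensus for an LP over $H_M$, initialized as in \cite{TRN17}. The slightly different initialization of \cite{NB11} is treated in Section~\ref{sec:variants}. A larger window lets an agent keep inactive constraints for a while.

All our instances have $d_Z=1$ and $c^\top z=x$, and $x$ occurs only in facets of $H_M$. Every local LP solution then has $x=-M$, which is an integer. So \DiMILP\ generates no Gomory cut, and its cost-based cut is the facet $x\ge-M$. On these instances \DiMILP\ is therefore an exchange scheme with $w=1$, and $z^\star$ solves~\eqref{eq:MILP}.

For comparison, we record the bound given by counting bases; compare \cite{NB11}.

\begin{lemma}[Upper bound]\label{lem:upper}
Every exchange scheme satisfies $T\le D\binom{n+2d}{d}$. If $n\ge5d$, then $T\le D(4n/d)^d$.
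\end{lemma}
\begin{proof}
Let $\bar z$ be the greatest point held at round $t$. At round $t+D$ every agent holds a point at least as great. If none holds a greater one, then all hold $\bar z$. In that case $\bar z$ satisfies every constraint, so $\bar z=z^\star$. Thus the greatest point increases every $D$ rounds until completion. Each $z(G)$ is a vertex of an arrangement of $n+2d$ hyperplanes, which gives the first bound. The second follows from $\binom{n+2d}{d}\le(e(n+2d)/d)^d$.
\end{proof}

\section{A Family of Slow Linear Programs}\label{sec:family}
Fix an even integer $K\ge4$ and integers $S\ge5$ and $d\ge2K$. Put
\[
k=\floor{d/(2K)},\qquad L=KS^k .
\]

\subsection{Interleaved tangents}
For $q\in\integer$ define
\begin{gather*}
p_q(s)=2^{-q}(s-2^{-q}),\\
\beta_q=2^{-q}(1+2^{-K}),\qquad \sigma_q=\tfrac23\beta_q .
\end{gather*}
The lines $p_q$ are tangent to the parabola $s^2/4$. We give $p_q$ the \emph{color} $q\bmod K$. Among the tangents of its color, $p_q$ is the highest on the interval $I_q=(\beta_q,\beta_{q-K})$. We have
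\begin{equation}\label{eq:order}
\beta_{q+1}<\sigma_q<2^{-q}<\beta_q ,
\end{equation}
and summing two geometric series gives
\begin{equation}\label{eq:root}
p_q(\sigma_q)+p_{q+1}(\sigma_q)+\dots+p_{q+K-1}(\sigma_q)=0 .
\end{equation}

We use a variable $s$, to be maximized, and one variable $v_\chi$ for each color $\chi$. They are linked by the \emph{coupling constraint}
\begin{equation}\label{eq:coupling}
v_0+v_1+\dots+v_{K-1}\le0 .
\end{equation}

To see the idea, suppose that the remaining constraints were $v_{q\bmod K}\ge p_q(s)$ for $0\le q<L$. The tangents $q,\dots,q+K-1$ give $s=\sigma_q$. At that point only tangents of the color of $q$ are violated. Adding them lowers $s$ by one step, after which tangent $q+1$ blocks further progress. Of the added tangents, the nearest one, $q+K$, is the highest, so it displaces all the others. In this way $s$ passes through the values $\sigma_q$ one at a time.

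This model has as many constraints as steps. We next describe the $S^k$ tangents of each color with fewer than $k(S+1)$ constraints, in such a way that moving to the next tangent requires only one new constraint.

\subsection{A compact description}
Fix a color $\chi\in\{0,\dots,K-1\}$ and write $v$ for $v_\chi$. For real $r$ let
\begin{gather*}
\theta(r)=\chi+K(r-\tfrac12),\qquad
\lambda_r(v)=2^{\theta(r)}v+2^{-\theta(r)},\\
\sh(r)=2^{Kr}-2^{-Kr}.
\end{gather*}
For $q=\chi+Km$, the inequality $s\le\lambda_{m+1/2}(v)$ is equivalent to $v\ge p_q(s)$. If $r$ lies between $r'$ and $r''\ne r'$, then
\begin{equation}\label{eq:interp}
\lambda_r=\frac{\sh(|r''-r|)\,\lambda_{r'}+\sh(|r-r'|)\,\lambda_{r''}}{\sh(|r''-r'|)},
\end{equation}
because the same identity holds for each of the functions $r\mapsto2^{\pm Kr}$.

Let $\Delta_\ell=S^{k-\ell}$ for $0\le\ell\le k$. Color $\chi$ has its own variables $f_\ell,g_\ell$ for $1\le\ell<k$. We also write $f_0=\lambda_0(v)$ and $g_0=\lambda_{\Delta_0}(v)$. For $1\le\ell\le k$ and $0\le j\le S$ put
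\[
E_{\ell,j}=\frac{\sh((S-j)\Delta_\ell)\,f_{\ell-1}+\sh(j\Delta_\ell)\,g_{\ell-1}}{\sh(\Delta_{\ell-1})}.
\]
The two coefficients are nonnegative and not both zero. The \emph{constraints of color $\chi$} are
\begin{equation}\label{eq:colored}
\begin{aligned}
f_\ell&\le E_{\ell,j}, && 1\le\ell<k,\ \ j\in\{0,\dots,S\}\text{ even},\\
g_\ell&\le E_{\ell,j}, && 1\le\ell<k,\ \ j\in\{0,\dots,S\}\text{ odd},\\
s&\le E_{k,j}, && j\in\{\tfrac12,\tfrac32,\dots,S-\tfrac12\}.
\end{aligned}
\end{equation}
We call the left-hand variables the \emph{gates} of the color. The gates $f_\ell,g_\ell$ form layer $\ell$, and $s$ forms layer $k$. Each gate also has one \emph{default constraint}, which is not regarded as colored:
\begin{equation}\label{eq:default}
f_\ell\le\lambda_0(v),\qquad g_\ell\le\lambda_{\Delta_\ell}(v),\qquad s\le\lambda_{1/2}(v).
\end{equation}

Give $f_\ell$ the grid $2\Delta_\ell\integer$, give $g_\ell$ the grid $\Delta_\ell+2\Delta_\ell\integer$, and give $s$ the grid $\frac12+\integer$. For $\varphi\in(0,S^k)$ set $v=2^{-2\theta(\varphi)}$. Then
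\begin{equation}\label{eq:cosh}
\lambda_r(v)=2^{-\theta(\varphi)}\bigl(2^{K(r-\varphi)}+2^{-K(r-\varphi)}\bigr)
\end{equation}
is a strictly increasing function of $|r-\varphi|$. Assign to each gate the value $\lambda_r(v)$, where $r$ is a point of its grid nearest to $\varphi$. We call the result a \emph{reference point} of color $\chi$.

The value of $s$ at the reference point is continuous and strictly decreasing in $\varphi$. As $\varphi$ runs over $(m,m+1)$, it equals $2^qv+2^{-q}$ with $q=\chi+Km$, and it runs over $I_q$. So we may speak of the reference point \emph{at $s$}. It is defined for $\beta_{L-K+\chi}<s<\beta_{\chi-K}$.

\begin{definition}[Support]
A set $G$ of constraints \emph{supports} color $\chi$ at $s$ if every gate of that color has a constraint which is active at the reference point at $s$, and which either is a default constraint or belongs to $G$.
\end{definition}

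\begin{lemma}[Reference points]\label{lem:ref}
Every reference point satisfies \eqref{eq:colored} and \eqref{eq:default}. Let $0\le q<L$ and $\chi=q\bmod K$.
\begin{enumerate}
\item[i)] For $s\in I_q$ the reference point has $v_\chi=p_q(s)$, and its active constraints do not depend on $s$. If $q<K$, the empty set supports $\chi$ on $I_q$.
\item[ii)] If $q\ge K$, there is a constraint $e_q$ of color $\chi$ with the following property. If $G$ supports $\chi$ at $s$ and $\beta_q<s'\le s<\beta_{q-2K}$, then $G\cup\{e_q\}$ supports $\chi$ at $s'$.
\end{enumerate}
\end{lemma}

The proof is in the Appendix. We write $A_q$ for the set of constraints of color $q\bmod K$ that are active at the reference points on $I_q$.

\subsection{The instances}
The \emph{block} of color $\chi$ is the vector
\[
(v_\chi,-f_1,-g_1,\dots,-f_{k-1},-g_{k-1}).
\]
The objective is to minimize lexicographically the vector made of $-s$ followed by the $K$ blocks. We add one more default constraint, $s\le\sigma_{-1}$. The whole system is feasible: set every $v_\chi=0$ and choose the gates small enough, layer by layer.

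We now turn the default constraints into facets of $H_M$. Each coordinate of the objective vector is bounded from below by exactly one default constraint whose other variables are earlier coordinates. For $v_\chi$ this is the last constraint in \eqref{eq:default}. Replacing each coordinate by the slack of that constraint is an affine bijection that preserves the lexicographic order. In the new coordinates the default constraints define the nonnegative orthant.

Every subset of the colored and coupling constraints has a lexicographic minimum over this orthant. Choose a rational $\eta>0$ so small that all coordinates of these finitely many minima are below $2M/\eta$, and put
\[
y=\eta\cdot(\text{vector of slacks})-(M,\dots,M).
\]
The default constraints become the lower facets of the box, and the upper facets affect none of the minima.

So far there are $1+K(2k-1)<d$ variables. Prepend an integer variable $x$, take it as the cost, and append unused continuous variables to reach dimension $d$. Let $\fam(d,K,S)$ consist of the colored constraints, the coupling constraint and the $2d$ facets of $H_M$. Its data are rational, and
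\begin{equation}\label{eq:size}
|\fam(d,K,S)|\le Kk(S+1)+2d\le dS .
\end{equation}
It defines a nonempty polytope inside $H_M$ with optimal cost $-M$, so it meets the assumptions of \cite{TRN17}.

In the analysis we keep the original coordinates. The default constraints are always in force, and $s(G)$ denotes the value of $s$ at $z(G)$.

\section{Lower Bound on the Completion Time}\label{sec:lower}
The proof has three steps. We first show that a set which supports a color makes all other constraints of that color inactive. We then show that one color can stop the progress of all the others. Finally, we compare the time needed to remove such a stop with the time needed to spread a supporting set through the network.

\subsection{Analysis of the local programs}

\begin{lemma}[Persistence]\label{lem:persist}
Suppose that $G$ supports $\chi$ at $s(G)$. Then the block of color $\chi$ in $z(G)$ is that of the reference point at $s(G)$. Moreover, every $B\subseteq G$ with $z(B)=z(G)$ supports $\chi$ at $s(G)$.
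\end{lemma}
\begin{proof}
Choose one supporting constraint for each gate. Let $v$ and $\bar v$ be the values of $v_\chi$ at $z(G)$ and at the reference point. The chosen constraints hold at $z(G)$ and are equalities at the reference point. Each $\lambda_r$ has positive slope, and each $E_{\ell,j}$ is a nonzero, nonnegative combination of the previous layer. By induction on the layer, the value of each gate at $z(G)$ minus its reference value is at most $\gamma(v-\bar v)$, for some $\gamma>0$ that depends on the gate.

For the gate $s$ the difference is zero, so $v\ge\bar v$. If $v=\bar v$, no gate exceeds its reference value. Hence the reference block is lexicographically no greater than the block of $z(G)$. Substituting it into $z(G)$ preserves feasibility, by Lemma~\ref{lem:ref} and because $v_\chi$ does not increase in \eqref{eq:coupling}. The two blocks are therefore equal.

Now suppose that some gate has no active constraint that is a default constraint or belongs to $B$. If this gate is $f_\ell$ or $g_\ell$, increase it slightly. This can only relax the constraints of the next layer. If the gate is $s$, decrease $v_\chi$ slightly, and then decrease the gates of layers $1,\dots,k-1$ by small amounts that restore their constraints. In both cases we obtain a smaller point that satisfies $B$ and the default constraints. This contradicts $z(B)=z(G)$.
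\end{proof}

\begin{lemma}[Blocking]\label{lem:block}
Let $0\le q\le L-K$ and $\chi=q\bmod K$. If all constraints of color $\chi$ in $G$ belong to $A_q$, then $s(G)\ge\sigma_q$.
\end{lemma}
\begin{proof}
We exhibit a feasible point with $s=\sigma_q$. Along the reference points on $I_q$, each gate of color $\chi$ equals $\lambda_r(v_\chi)$ for a fixed $r$. Extend these affine formulas to $v_\chi=p_q(\sigma_q)$, where they give $s=\sigma_q$. The constraints in $A_q$ are equalities on an open interval of values of $v_\chi$, so they remain equalities.

By \eqref{eq:order} we have $v_\chi<0$, so $\lambda_r(v_\chi)$ is decreasing in $r$. The index $r$ of each gate is a nonnegative point of its grid, and its default constraint uses the least such point. Thus \eqref{eq:default} holds.

Every other color is the color of exactly one $q'$ with $q<q'<q+K$, and $\sigma_q\in I_{q'}$ by \eqref{eq:order}. For that color use the reference point at $\sigma_q$. It satisfies all constraints of the color and has $v_{q'\bmod K}=p_{q'}(\sigma_q)$. The coupling constraint holds by \eqref{eq:root}, and $\sigma_q\le\sigma_{-1}$.
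\end{proof}

\subsection{Analysis of the network}
A \emph{placement} gives each agent one member of $\fam(d,K,S)$, so that every member has at least one owner. Let $O_\chi$ be the set of agents that own a constraint of color $\chi$. The \emph{separation} of the placement is
\[
\rho=\min_\chi\ \min_{i\in O_{\chi+1}}\dist(O_\chi,i),
\]
with colors taken modulo $K$. Note that $\rho\ge1$.

\begin{theorem}[Lower bound]\label{thm:main}
Let $K\ge4$ be even, $S\ge5$ and $d\ge2K$. Consider a placement of $\fam(d,K,S)$ with separation $\rho$ on a strongly connected digraph of diameter $D$. If
\begin{equation}\label{eq:cond}
(K-2)\rho\ge2D+w,
\end{equation}
then every exchange scheme with window $w$ has completion time
\[
T\ge D\,S^{\floor{d/(2K)}} .
\]
\end{theorem}
\begin{proof}
Write $s^{[i]}(t)=s(B^{[i]}(t))$. For $t<0$ this equals $\sigma_{-1}$. For $i'\in N_i\cup\{i\}$ we have $s^{[i]}(t)\le s^{[i']}(t-1)$. So each $s^{[i]}$ is nonincreasing, and
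\begin{equation}\label{eq:flood}
s^{[i]}(t+D)\le s^{[i']}(t)\quad\text{for all }i,i',t.
\end{equation}

Let $\chi=q\bmod K$. Say that agent $i$ is \emph{$q$-ready} at round $t$ if $s^{[i]}(t)\in I_q$ and $B^{[i]}(t)$ supports $\chi$ at $s^{[i]}(t)$. A basis contains only active constraints. Lemma~\ref{lem:ref}\,i) and Lemma~\ref{lem:persist} therefore give two facts.
\begin{enumerate}
\item[(a)] The constraints of color $\chi$ in the basis of a $q$-ready agent belong to $A_q$.
\item[(b)] If some $i'\in N_i\cup\{i\}$ is $q$-ready at round $t-1$ and $s^{[i]}(t)\in I_q$, then $i$ is $q$-ready at round $t$.
\end{enumerate}

The value $s^\star$ of $s$ at $z^\star$ is at most $\beta_{L-K}$. Otherwise the full set of constraints would support every color at $s^\star$. Lemma~\ref{lem:persist} would then make every $v_\chi$ positive, contradicting \eqref{eq:coupling}.

For $0\le q\le L-K$, let $\tau_q$ be the first round at which an agent of $O_{q\bmod K}$ has $s\le\beta_q$. By the previous paragraph, $0\le\tau_q\le T$. We prove the following two statements by induction on $q$, again with $\chi=q\bmod K$.

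\smallskip\noindent
$(P_q)$ There is a round $t_q$ at which every agent of $O_\chi$ is $q$-ready. Moreover, at rounds $t_q-w+1,\dots,t_q$, the constraints of color $\chi$ in all bases belong to $A_q$.

\smallskip\noindent
$(Q_q)$ If $t<\tau_q+\dist(O_\chi,i)$, then $s^{[i]}(t)\ge\sigma_q$.

\smallskip
Note that $(P_q)$ implies $t_q<\tau_q$. Since $\beta_{q+1}<\sigma_q$, statement $(Q_q)$ implies, for $q<L-K$,
\begin{equation}\label{eq:delay}
\tau_{q+1}\ge\tau_q+\rho .
\end{equation}

\emph{Step 1: $(P_q)$ holds for $q<K$.} Take $t_q=-1$. The bases are empty and $\sigma_{-1}\in(\beta_0,\beta_{-1})\subseteq I_q$. The empty set supports $\chi$ there by Lemma~\ref{lem:ref}\,i).

\emph{Step 2: $(P_q)$ implies $(Q_q)$.} At round $t_q$ every agent has $s\ge\sigma_q$ by Lemma~\ref{lem:block}, and hence also at all earlier rounds. For $t_q<t<\tau_q+\dist(O_\chi,i)$, we show by induction on $t$ that $s^{[i]}(t)\ge\sigma_q$ and that the constraints of color $\chi$ in $B^{[i]}(t)$ belong to $A_q$.

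If $i\in O_\chi$, then $t<\tau_q$, so $s^{[i]}$ stays in $I_q$ from round $t_q$ to round $t$. By (b), agent $i$ is still $q$-ready at round $t$. Both claims follow from (a) and $\beta_q>\sigma_q$.

If $i\notin O_\chi$, every constraint of color $\chi$ in $G^{[i]}(t)$ comes from a basis $B^{[i']}(t')$ with $i'\in N_i\cup\{i\}$ and $t-w\le t'<t$. Since $\dist(O_\chi,i')\ge\dist(O_\chi,i)-1$, we have
\[
t_q-w<t'<\tau_q+\dist(O_\chi,i').
\]
By $(P_q)$ or by the induction hypothesis, the constraint belongs to $A_q$. Lemma~\ref{lem:block} now gives $s^{[i]}(t)\ge\sigma_q$.

\emph{Step 3: for $q\ge K$, the earlier statements imply $(P_q)$.} Put
\[
\bar t=\tau_{q-K+1}+D,\qquad t_q=\bar t+D+w-1 .
\]
By \eqref{eq:delay} and \eqref{eq:cond},
\[
\tau_{q-1}\ge\tau_{q-K+1}+(K-2)\rho>t_q .
\]
So by $(Q_{q-1})$, every agent has $s\ge\sigma_{q-1}>\beta_q$ up to round $t_q$. By \eqref{eq:flood}, every agent has $s\le\beta_{q-K+1}<\beta_{q-K}$ from round $\bar t$ on. Thus
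\begin{equation}\label{eq:inside}
s^{[i]}(t)\in I_q\quad\text{for all $i$ and all }\bar t\le t\le t_q .
\end{equation}

Let $o$ be an owner of the constraint $e_q$ from Lemma~\ref{lem:ref}\,ii). Then $o\in O_\chi$, so $o$ is $(q-K)$-ready at round $t_{q-K}<\bar t$. At that round its basis supports $\chi$ at its current value of $s$, which is below $\beta_{q-2K}$. At each later round $t\le t_q$, the set $G^{[o]}(t)$ contains $B^{[o]}(t-1)\cup\{e_q\}$, and
\[
\beta_q<s^{[o]}(t)\le s^{[o]}(t-1)<\beta_{q-2K}.
\]
By Lemma~\ref{lem:ref}\,ii), Lemma~\ref{lem:persist} and induction on $t$, the basis $B^{[o]}(t)$ supports $\chi$ at $s^{[o]}(t)$. In particular, $o$ is $q$-ready at round $\bar t$.

By (b) and \eqref{eq:inside}, every agent is then $q$-ready at the $w$ rounds $\bar t+D,\dots,t_q$. Together with (a), this proves $(P_q)$ and completes the induction.

Finally, \eqref{eq:delay} and $K\rho>2D$ give
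\[
T\ge\tau_{L-K}\ge(L-K)\rho\ge2D(S^k-1)\ge DS^k .
\]
\end{proof}

\section{Consequences for Specific Networks}\label{sec:networks}
By \eqref{eq:size}, when $n\ge dS$ we can extend $\fam(d,K,S)$ to a list of $n$ constraints by repeating facets of $H_M$. If $\kappa$ is a positive integer and $K=4\kappa+2$, then \eqref{eq:cond} holds whenever
\begin{equation}\label{eq:kappa}
\rho\ge D/\kappa\quad\text{and}\quad w\le2D .
\end{equation}

\subsection{Worst-case instances}

\begin{corollary}\label{cor:worst}
Let $n\ge5d$, and consider exchange schemes with window $w\le2D$.
\begin{enumerate}
\item[i)] Let $d\ge44$. On the directed cycle and on the bidirectional line there is an instance with $T\ge D\floor{n/d}^{\floor{d/44}}$.
\item[ii)] Let $d\ge8D+4$. There is a list of $n$ constraints such that $T\ge D\floor{n/d}^{\floor{d/(8D+4)}}$ on every digraph of diameter $D$, for every one-to-one assignment of the list to the agents.
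\end{enumerate}
\end{corollary}
\begin{proof}
Take $S=\floor{n/d}$. For ii), use \eqref{eq:kappa} with $\kappa=D$ and $\rho\ge1$.

For i), take $\kappa=5$, so that $K=22$, and number the agents along the cycle or line. The constraints of even color number at most $d(S+1)/4\le0.3n$, and so do those of odd color. Give the former to consecutive agents starting at agent $1$, and the latter to consecutive agents starting at agent $\floor{n/2}+1$. Give the coupling constraint to agent $\floor{0.4n}$ and the facets of $H_M$ to the remaining agents. Consecutive colors have opposite parity, so $\rho\ge n/5\ge D/5$.
\end{proof}

Together with Lemma~\ref{lem:upper}, part i) shows that the worst-case completion time on these two networks is $D(n/d)^{\Theta(d)}$. Taking $d=\floor{n/5}$ gives $2^{\Omega(n)}$ rounds.

\subsection{Random instances}

\begin{definition}[Spread]\label{def:spread}
Let $\kappa$ be a positive integer. A digraph on $n$ agents with diameter $D$ is \emph{$\kappa$-spread} if at most $n^{1/4}$ agents lie at distance less than $D/\kappa$ from any given agent.
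\end{definition}

A digraph with out-degrees at most $\nu$ and $(\nu+1)^D\le n^{\kappa/4}$ is $\kappa$-spread. So every family of bounded degree and logarithmic diameter is $\kappa$-spread for a constant $\kappa$. This includes bounded degree expanders.

Erd\H{o}s--R\'enyi graphs with edge probability $p\ge10(\ln n)/n$ are another example. With probability tending to one, their degrees are at most $2np$ and their diameter is at most $C\ln n/\ln(np)$, for an absolute constant $C$ \cite{Bol01,CL01}. They are then $\lceil8C\rceil$-spread.

\begin{corollary}\label{cor:random}
Fix $\kappa$ and $d\ge8\kappa+4$. For every large $n$ there are a list of $n$ constraints and a distribution $\mu_n$ on constraints with the following property. Take any strongly connected $\kappa$-spread digraph on $n$ agents. Assign the list to the agents by a uniformly random permutation, or let each agent draw its constraint independently from $\mu_n$. Then, with probability $1-O(n^{-1/12}\log^2n)$, every exchange scheme with window $w\le2D$ has
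\[
T\ge D\,\floor{n^{1/3}}^{\floor{d/(8\kappa+4)}} .
\]
\end{corollary}
\begin{proof}
Take $K=4\kappa+2$ and $S=\floor{n^{1/3}}$, and use the list described at the start of this section. Let $\mu_n$ give probability $\pi=(\ln n)/n$ to each colored constraint and to the coupling constraint, and divide the remaining probability equally among the facets of $H_M$. For large $n$, the probability that some member of $\fam(d,K,S)$ is never drawn is at most $dS(1-\pi)^n\le dS/n$.

There are at most $n^{5/4}$ ordered pairs of distinct agents at distance less than $D/\kappa$. In either model, both agents of a given pair own colored constraints with probability at most $(dS\pi)^2$. Hence $\rho<D/\kappa$ has probability at most $d^2n^{-1/12}\ln^2n$. Outside these two events, \eqref{eq:kappa} holds and Theorem~\ref{thm:main} applies.
\end{proof}

\subsection{Variants and limits}\label{sec:variants}

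\paragraph*{The original initialization}
In \cite{NB11}, $w=1$ and each agent starts from $B^{[i]}(0)=\{h^{[i]}\}$, whether or not this constraint is active. Theorem~\ref{thm:main} remains true for this initialization under one extra condition: no set $N_i\cup\{i\}$ contains both an owner of the coupling constraint and an owner of a colored constraint.

Only Step~1 changes, and we take $t_q=1$. An agent that does not see the coupling constraint at round $1$ has $s=\sigma_{-1}$, since the reference points there are feasible. It is $q$-ready for all $q<K$ by Lemma~\ref{lem:persist}. An agent that does see the coupling constraint neither owns nor holds a colored constraint. This proves $(P_q)$ for $q<K$.

The placement in Corollary~\ref{cor:worst}\,i) meets the extra condition. In Corollary~\ref{cor:random}, if the in-degrees are at most $n^{1/4}$, it fails with probability at most $n(n^{1/4}+1)^2dS\pi^2=O(n^{-1/6}\log^2n)$. In both cases the lower bound therefore holds for the algorithm of \cite{NB11} applied to the LP over $H_M$. Corollary~\ref{cor:worst}\,ii) does not carry over, because with this initialization the complete graph finishes in one round.

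\paragraph*{The window}
Some restriction on $w$ is necessary. On the complete graph, let $w\ge d$ and let the agents keep every constraint in their window. An argument of Clarkson \cite{Cla95} shows that $T\le d$.

Indeed, let $\Pi_t$ be the union of all bases before round $t\le d$, so that $G^{[i]}(t)=\Pi_t\cup\{h^{[i]}\}$. Fix a set $B^\star$ of at most $d$ constraints with $z(B^\star)=z^\star$. If $z(\Pi_t)\ne z^\star$, then $z(\Pi_t)$ violates a member of $B^\star$. That member must enter the basis of its owner, so it lies in $\Pi_{t+1}\setminus\Pi_t$. Hence $z(\Pi_d)=z^\star$.

On the same graph, Theorem~\ref{thm:main} with the even $K\in\{w+4,w+5\}$ gives $T\ge\floor{n/d}^{\floor{d/(2w+10)}}$ when $n\ge5d$ and $d\ge2w+10$. So on the complete graph a window of order $d$ is both necessary and sufficient for a polynomial bound whose exponent does not depend on $d$.

\paragraph*{Size of the coefficients}
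The constraints \eqref{eq:colored} involve powers of two with exponents of order $KS^k$. Their bit length thus grows with the number of steps that we force. The results show that exchange schemes are not strongly polynomial. They do not give a superpolynomial lower bound in terms of the input length.

\section{Conclusion}\label{sec:concl}
We have shown that exchanging active constraints can take $D(n/d)^{\Theta(d)}$ rounds for linear programs on cycles and lines, for $d\ge44$ and $n\ge5d$. On spread networks and in large fixed dimension, $n^{\Omega(d)}$ rounds can be needed even when the constraints are placed at random. The cause is that inactive constraints are discarded, and integrality plays no part. Our results do not settle the completion time under random placement on cycles, for a distribution that does not depend on $n$, or for data of small bit length.

\appendix[Proof of Lemma~\ref{lem:ref}]
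We first find the active constraints at the reference point with parameter $\varphi$. For $1\le\ell\le k$ put
\[
\delta_\ell(\varphi)=\frac{1}{\Delta_\ell}\min_{r\in2\Delta_{\ell-1}\integer}|\varphi-r|\ \in[0,S].
\]
This is an integer exactly when $\varphi$ is a multiple of $\Delta_\ell$.

Let $r'$ and $r''$ be consecutive multiples of $\Delta_{\ell-1}$ that enclose $\varphi$, where $r'$ is the even multiple. At the reference point, $f_{\ell-1}=\lambda_{r'}(v)$ and $g_{\ell-1}=\lambda_{r''}(v)$. By \eqref{eq:interp}, $E_{\ell,j}=\lambda_r(v)$, where $r$ lies at distance $j\Delta_\ell$ from $r'$ in the direction of $r''$. Thus
\[
|r-\varphi|=|j-\delta_\ell(\varphi)|\,\Delta_\ell .
\]
Since $r'$ is an even multiple of $\Delta_\ell$, the point $r$ is in the grid of the gate that $E_{\ell,j}$ bounds. The indices in \eqref{eq:default} are also in the grids of their gates.

By \eqref{eq:cosh}, all constraints in \eqref{eq:colored} and \eqref{eq:default} hold, and each is active exactly when its grid point is nearest to $\varphi$. Explicitly:
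\begin{itemize}
\item constraint $j$ of a layer $\ell<k$ is active exactly when $|j-\delta_\ell(\varphi)|\le1$;
\item constraint $j$ of layer $k$ is active exactly when $|j-\delta_k(\varphi)|\le\frac12$;
\item the default constraints of $f_\ell$, $g_\ell$ and $s$ are active exactly when $\varphi$ is at most the threshold $\Delta_\ell$, $2\Delta_\ell$ and $1$, respectively.
\end{itemize}

\emph{Proof of i).} Let $q=\chi+Km$, so that $I_q$ corresponds to $\varphi\in(m,m+1)$. There $s=\lambda_{m+1/2}(v)$, that is, $v=p_q(s)$. None of the three conditions above changes between consecutive integers. For $m=0$ all default constraints in \eqref{eq:default} are active.

\emph{Proof of ii).} Now $1\le m<S^k$, and the interval $(\beta_q,\beta_{q-2K})$ corresponds to $\varphi\in U=(m-1,m+1)$. We claim that all gates but one have a constant set of active constraints on $U$, and that the remaining gate has a colored constraint $e_q$ that is active on $[m,m+1)$. Let $\ell^\star\in\{1,\dots,k\}$ be the least $\ell$ such that $\Delta_\ell$ divides $m$.

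If $\ell<\ell^\star$, then $U$ contains no multiple of $\Delta_\ell$. So nothing changes in layer $\ell$.

If $\ell>\ell^\star$, then $\delta_\ell(m)\in\{0,S\}$, and on $U$ the function $\delta_\ell$ stays in $[0,1)$ or in $(S-1,S]$. For $\ell<k$ the active indices are accordingly $\{0,1\}$ or $\{S-1,S\}$ throughout $U$. For $\ell=k$ the active index is $\frac12$ or $S-\frac12$ throughout $U$. The default constraints of the layer are inactive, because $\varphi>m-1\ge S\Delta_\ell-1\ge2\Delta_\ell$.

If $\ell=\ell^\star$, then $j_0=\delta_\ell(m)$ lies in $\{1,\dots,S-1\}$. On $U$ we have $\delta_\ell(\varphi)=j_0+\epsilon(\varphi-m)/\Delta_\ell$ for a fixed sign $\epsilon=\pm1$. If $\ell^\star=k$, the exceptional gate is $s$, and $e_q$ is its constraint $j_0+\epsilon/2$. If $\ell^\star<k$, consider first the gate of this layer whose grid contains $m$. Its only active colored constraint on $U$ is $j_0$. Its default threshold is an integer outside its grid, and so is not in $U$. The other gate of the layer is the exceptional one, and $e_q$ is its constraint $j_0+\epsilon$. This proves the claim.

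Finally, let $s'\le s$ correspond to $\varphi'\ge\varphi$ in $U$, and let $G$ support $\chi$ at $s$. If $\varphi'<m$, then $G$ supports $\chi$ at $s'$ by part i). If $\varphi'\ge m$, then $e_q$ is active at $\varphi'$ for the exceptional gate, and the constraints that support the other gates at $\varphi$ are still active at $\varphi'$. In both cases $G\cup\{e_q\}$ supports $\chi$ at $s'$. \hfill$\blacksquare$

\end{document}
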